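\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{On the Delivery Rate of Decentralized Coded Caching When Users Know Only Their Own Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delivery schemes for randomly filled caches suppose that every user can tell which packets have been combined. We study the cost of this knowledge when the server knows all caches but each user knows only its own. Consider $K$ users with distinct requests, long files made of $B$-bit packets, and independent caching of packets with probabilities bounded away from $0$ and $1$. We prove that the least rate over all delivery codes, linear or not, is $\Theta(1+K/\sqrt B)$. Caching individual bits therefore gives only a bounded coding gain. For $K\to\infty$ and $B\gg\log^2K$ we derive a sharper lower bound. An XOR delivery with short headers meets it to first order if the cache is evenly allocated, and for every allocation if $B\ll K^2$. With an even caching probability $q$, the best coding gain for $\log^2K\ll B\ll K^2$ is asymptotically $\frac12\sqrt{B/\log_2(1/q)}$, and the classical decentralized rate is approached if and only if $B/K^2\to\infty$. The lower bounds do not apply to caches generated from short seeds that can be broadcast.
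\end{abstract}

\section{Introduction}

Caches near the users allow a network to move part of its peak load to quiet hours. Maddah-Ali and Niesen showed that they also allow one coded transmission to serve many different requests \cite{MN14}. In their decentralized scheme \cite{MN15}, each of $K$ users stores a random fraction $q$ of every file, and the delivery rate stays below $(1-q)/q$ files however large $K$ is.

Later work treated nonuniform popularity \cite{NM17,DD23} and short files \cite{SJTLD16,WTP16}. Yan, Tang and Chen \cite{YTC17} addressed both. They let the cached fraction depend on the file and bounded the rate of XOR delivery from below, charging each bit according to the number of users who cache it. They then chose the placement that minimizes this bound and proposed two greedy delivery algorithms. Two issues remain.
\begin{enumerate}
\item A user can cancel interference from an XOR only if it knows which bits were combined. This depends on the other users' caches, and the rates above do not count the cost of saying so. If the caches come from short seeds \cite[Remark 5]{MN15}, the server can broadcast the seeds at negligible cost. If they are truly random, as the model specifies and as happens when they are filled by overhearing a lossy link, a full description has on the order of $K^2$ bits per packet position. It is not clear how much of this a better code can avoid.
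\item The bound of \cite{YTC17} is shown there to be tight only for even allocation. Minimizing it need not minimize the rate.
\end{enumerate}

In this paper we count every bit sent on the shared link and allow arbitrary delivery codes. Caching decisions are made per packet of $B$ bits, so that $B=1$ corresponds to \cite{MN15,YTC17}. For distinct requests, long files and caching probabilities bounded away from $0$ and $1$, we prove the following.
\begin{itemize}
\item For all $K$ and $B$, the optimal rate is $\Theta(1+K/\sqrt B)$. For $B=1$, no code improves on uncoded delivery by more than a constant factor.
\item If $K\to\infty$ and $\log^2K\ll B\ll K^2$, the optimal rate is
\begin{align}
\frac{2+o(1)}{\sqrt B}\sum_{k=1}^K(1-q_{d_k})\sqrt{\log(1/q_{d_k})},\label{eq:main}
\end{align}
where $q_{d_k}$ is the caching probability of the file requested by user $k$. This holds for uneven allocations too, and leads to a placement different from the square-root rule of \cite{YTC17}.
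\item For even allocation and $K\to\infty$, we find the optimal rate to first order for all $B\gg\log^2K$. This includes the transition at $B=\Theta(K^2)$ from \eqref{eq:main} to the classical value $(1-q)/q$.
\end{itemize}
The main work is the converse. A general code has no separate header and need not combine packets by XOR. We show that it nevertheless obeys a version of the per-bit accounting of \cite{YTC17}, in which a user counts only if the broadcast, together with the files, makes it almost certain that this user holds the packet.

Section \ref{sec:model} gives the model and related work. Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:place} and \ref{sec:deliv} present the placement and the delivery, and Section \ref{sec:con} concludes.

\textbf{Notations:} $\log$ has base $2$. We write $h$ for binary entropy, $\KL$ for relative entropy and $\kl(a\|b)$ for its binary version. Also $x^+=\max\{x,0\}$ and $\mc K=\{1,\dots,K\}$. A \emph{$u$-random} subset contains each element independently with probability $u$. The relation $a\ll b$ means $a/b\to0$.

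\section{Problem Setting and Background}\label{sec:model}

\subsection{Problem Setting}

A server holds $N\ge K$ files $f_1,\dots,f_N$ and reaches $K$ users over an error-free shared link. Each file consists of $F$ packets of $B$ bits. All bits are independent and uniform.

\textbf{Placement:} Each user stores each packet of $f_i$ with probability $q_i$, independently of everything else, where $\sum_iq_i=M$. We fix $\kappa\in(0,1/2)$ and assume throughout that
\begin{align}
\kappa\le q_i\le1-\kappa,\qquad 1\le i\le N.\label{eq:kappa}
\end{align}
The allocation is \emph{even} if all $q_i$ equal $q=M/N$. Following \cite{YTC17}, a packet $b$ \emph{covers} the users who store it, and these users form its \emph{cover set} $\mc T_b$.

\textbf{Delivery:} User $k$ requests $f_{d_k}$. Everybody knows $\bm d=(d_1,\dots,d_K)$, the $q_i$, and a public random string independent of the files and caches. The server knows all files and caches and may toss private coins. It broadcasts a word $X$ of a binary prefix code. User $k$ must recover $f_{d_k}$ with probability one from $X$ and the positions and values of \emph{its own} cached packets. The rate is $\E|X|/(FB)$, and $R^*_{\bm d}$ is its infimum over all $F\ge1$ and all codes. Our lower bounds thus hold for every $F$. Since codes can be concatenated, $R^*_{\bm d}$ is also the limit of the least rate as $F\to\infty$.

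Two variations leave this limit unchanged. First, a vanishing error probability does not help, because the server can foresee an error, raise a flag and send the files uncoded. Second, each user may store a uniformly random set of exactly $\lfloor q_iF\rfloor$ packets of $f_i$, as in \cite{MN15,YTC17}. The server converts either placement into the other by drawing the new size of each stored set and adding or deleting uniformly chosen packets. This takes $O(\sqrt F(B+\log F))=o(F)$ expected bits per user and file.

Implied constants may depend on $\kappa$. Unless another limit is stated, $o(\cdot)$ refers to
\begin{align}
K\to\infty,\qquad B/\log^2K\to\infty,\label{eq:limit}
\end{align}
and is uniform in $N$, $F$, $\bm d$, the allocation and the code.

\subsection{Related Work}

Suppose first that all caches are common knowledge. For even allocation and $F\to\infty$, the \emph{original delivery} of \cite{MN15} serves any requests at rate at most
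\begin{align}
\frac{1-q}{q}\left(1-(1-q)^K\right).\label{eq:MN}
\end{align}
This is optimal for distinct requests \cite{YMA18}. For independent requests with popularity $(p_i)$, \cite[Theorem 1]{YTC17} shows that instantly decodable XOR delivery has average rate at least
\begin{align}
\sum_{i=1}^Np_i\,\frac{1-q_i}{q_i}\left(1-(1-q_i)^K\right).\label{eq:YTC}
\end{align}
Converses for nonuniform popularity and general delivery appear in \cite{DD23}. Under \eqref{eq:kappa}, no converse valid for commonly known caches and long files can exceed $1/\kappa$.

Shanmugam \emph{et al.} \cite{SJTLD16} showed that clique cover delivery with gain $s$ needs roughly $q^{-s}$ packets in total, and used user grouping to trade gain for file size. The exponent $s\log(1/q)$ reappears here as a header length. Our obstruction is different, since it holds for all codes and persists as $F\to\infty$.

Control overhead has been counted for particular schemes, in caching \cite{CSD18} and on the erasure broadcast channel with feedback \cite{GGT13}. In the latter work the number of receivers is fixed, and the relative overhead vanishes as packets grow. In blind index coding \cite{KMA17} the \emph{sender} does not know the side information. Here the sender knows it and decides how much to reveal. We know of no earlier converse for this setting that grows with $K$.

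\section{A Lower Bound on the Rate of Any Delivery}\label{sec:lower}

\subsection{Visible Covers}

Fix distinct requests and a code. Let $\mc P_k$ be the set of packets of $f_{d_k}$ that user $k$ lacks, let $\mc P=\bigcup_k\mc P_k$, and put $n=|\mc P|$. We condition on the public string, on the sets $\mc P_k$, and on the value and cover set of every packet outside $\mc P$. It suffices to bound $H(X)$ under this conditioning and then average, since $\E|X|\ge H(X)$.

Write $q(b)$ for the caching probability of packet $b$. Under the conditioning, the values $W=(W_b)_{b\in\mc P}$ are independent and uniform. Let $\mc C_k\subseteq\mc P\setminus\mc P_k$ be the set of these packets stored by user $k$, and let $C_{k,b}$ indicate $b\in\mc C_k$. For $b\notin\mc P_k$ the $C_{k,b}$ are independent, have mean $q(b)$, and are independent of $W$. Decodability means that
\begin{align}
W_{\mc P_k}\text{ is a function of }(X,\mc C_k,W_{\mc C_k}).\label{eq:dec}
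\end{align}
Fix an order on $\mc P$ and a number $0<\eta\le\kappa/2$.

\begin{definition}
Let $\rho_{k,b}=\Pb(C_{k,b}=1\mid X,W,(C_{k,a})_{a<b})$. Packet $b$ \emph{visibly covers} user $k$ if $\rho_{k,b}>1-\eta$. The probability of this event is denoted by $\gamma_{k,b}$.
\end{definition}

\begin{example}
If a header lists the packets in each XOR, then every packet visibly covers the other users served by its XOR. Random linear combinations of all requested packets behave differently: they use the caches while revealing almost nothing about them. A general code may mix these behaviours, and may also mask its header with file contents.
\end{example}

Put $D_{k,b}=\E\,\kl(\rho_{k,b}\|q(b))=I(C_{k,b};X,W,(C_{k,a})_{a<b})$ for $b\notin\mc P_k$. For $b\in\mc P_k$ put $D_{k,b}=0$, and note that $\gamma_{k,b}=0$. By the chain rule, $D_k:=\sum_bD_{k,b}=I(\mc C_k;X,W)$. The caches are independent of each other and of $W$, so
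\[
D:=\sum_kD_k\le I(\mc C_1,\dots,\mc C_K;X\mid W)\le H(X\mid W).
\]
Hence
\begin{align}
H(X)\ge I(W;X)+D.\label{eq:split}
\end{align}
We think of the two terms as payload and header. A visible cover has $\rho_{k,b}-q(b)\ge\kappa/2$, so Pinsker's inequality gives
\begin{align}
\gamma_{k,b}\le2\kappa^{-2}D_{k,b}.\label{eq:gam}
\end{align}
We also use the following consequence of the tangent bound for $h$ at $1/t$:
\begin{align}
h(x)\le x\log t+2/t,\qquad 0\le x\le1,\ t\ge2.\label{eq:tan}
\end{align}

The first lemma redraws the caches, without changing $X$ or $W$, so that they avoid a random set except where a cover is visible. It adapts the coordinate-by-coordinate coupling of Marton \cite{Marton86}, and is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:couple}
Let $\mc G\subseteq\mc K$ and $\mc Q\subseteq\mc P$. One can construct, jointly with $(X,W)$, random sets $\mc A^*,\mc E\subseteq\mc Q$ and $\tilde{\mc C}_k$, $k\in\mc G$, with these properties.
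\begin{enumerate}
\item $\mc A^*$ is an $\eta$-random subset of $\mc Q$, independent of $(X,W)$. For each $b$, the event $b\in\mc A^*$ is independent of $(X,W,\mc A^*\setminus\{b\},\mathbf 1\{b\in\mc E\})$.
\item $(X,W,\tilde{\mc C}_k)$ has the law of $(X,W,\mc C_k)$, and $\tilde{\mc C}_k\cap\mc A^*\subseteq\mc E$. The set $\mc E$ consists of the packets of $\mc Q$ that visibly cover some $k\in\mc G$ when $\tilde{\mc C}_k$ replaces $\mc C_k$.
\item With $e_b=\Pb(b\in\mc E)$, the tuple $G=(\mc A^*,\mc E,(\tilde{\mc C}_k)_{k\in\mc G})$ satisfies
\[
I(G;X,W)\le\sum_{b\in\mc Q}h(e_b)+\kappa^{-2}\sum_{k\in\mc G}D_k.
\]
\end{enumerate}
\end{lemma}

By the second property, \eqref{eq:dec} remains true with $\tilde{\mc C}_k$ in place of $\mc C_k$.

\subsection{A Bound for Every Packet Size}

\begin{theorem}\label{thm:order}
Under \eqref{eq:kappa}, there is $c=c(\kappa)>0$ such that $R^*_{\bm d}\ge c\,(1+K/\sqrt B)$ for all $K,B\ge1$ and all distinct requests $\bm d$.
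\end{theorem}

\begin{proof}
Take $\eta=\kappa/2$. Apply Lemma \ref{lem:couple} to a set $\mc G$ of users and $\mc Q=\bigcup_{k\in\mc G}\mc P_k$. No redrawn cache meets $\mc A^*\setminus\mc E$, and every packet of this set is decoded by a user in $\mc G$. Thus $W$ is determined by $X$, $G$ and the packets outside this set, and
\[
H(W\mid X,G)\le B\Big(n-\eta\sum_{b\in\mc Q}(1-e_b)\Big).
\]
Now $H(W\mid X)\le H(W\mid X,G)+I(G;X,W)$ and $e_b\le\sum_{k\in\mc G}\gamma_{k,b}$. Using \eqref{eq:tan} with $t=4/\eta$, and $B\ge1$, we get
\[
I(W;X)+\kappa^{-2}D\ge\sum_{b\in\mc Q}\big(B\eta(1-e_b)-h(e_b)\big)\ge B\sum_{b\in\mc Q}\Big(\frac\eta2-c_1\sum_{k\in\mc G}\gamma_{k,b}\Big),
\]
where $c_1=\eta+\log(4/\eta)$.

Average this inequality over a $B^{-1/2}$-random set $\mc G$. A packet belongs to $\mc Q$ with probability $B^{-1/2}$. A nonzero term $\gamma_{k,b}$ involves two different users, so it appears with probability $1/B$. By \eqref{eq:gam},
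\[
I(W;X)+(1+2c_1)\kappa^{-2}D\ge\eta n\sqrt B/2.
\]
Hence $H(X)=\Omega(n\sqrt B)$ by \eqref{eq:split}. Also $H(X)\ge B|\mc P_1|$ by \eqref{eq:dec}. Each $|\mc P_k|$ has mean at least $\kappa F$, so averaging over the conditioning proves the theorem.
\end{proof}

\subsection{A Bound with the Sharp Constant}

For $0\le\gamma\le q$ define
\begin{align}
J_q(\gamma)=h(\gamma)-q\,h(\gamma/q)=\int_0^\gamma\log\frac{1-x}{q-x}\,dx.\label{eq:J}
\end{align}
This function is increasing and convex, with $J_q(0)=0$ and $J_q(q)=h(q)$. For $q\in[\kappa,1-\kappa]$ it follows that
\begin{align}
\kappa\gamma\le\gamma\log(1/q)\le J_q(\gamma)\le\gamma/\kappa.\label{eq:Jb}
\end{align}
Let
\begin{align}
\Lambda(q)=(1-q)\min_{0<\gamma\le q}\left\{\frac1\gamma+\frac{K^2}{B}J_q(\gamma)\right\}.\label{eq:Lambda}
\end{align}

\begin{theorem}\label{thm:sharp}
Under \eqref{eq:kappa} and in the limit \eqref{eq:limit}, all distinct requests $\bm d$ satisfy
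\[
R^*_{\bm d}\ge\frac{1-o(1)}{K}\sum_{k=1}^K\Lambda(q_{d_k}).
\]
\end{theorem}

Two lemmas bound the two terms of \eqref{eq:split}. Put $g=\min\{K,\sqrt B\}$, and let $m_b=\sum_k\gamma_{k,b}$ be the expected number of users visibly covered by $b$.

\begin{lemma}\label{lem:head}
If $2h(\eta)<\kappa$, then for all $k$ and $b$ we have $(1-\eta)\gamma_{k,b}\le q(b)$ and
\[
D_{k,b}\ge\big(1-2h(\eta)/\kappa\big)\,J_{q(b)}\big((1-\eta)\gamma_{k,b}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:pay}
Fix $\eta$ and suppose that $H(X)\le2nB/(\kappa g)$. In the limit \eqref{eq:limit}, uniformly in the conditioning and the code,
\[
(1+\eta)\,I(W;X)\ge\sum_{b\in\mc P}\frac{B}{m_b+\eta g}-o(nB/g).
\]
\end{lemma}

The proofs are in Appendices \ref{app:A} and \ref{app:B}. Lemma \ref{lem:pay} is the central step. Like \eqref{eq:YTC} and the Caro--Wei bound \cite{AS}, it is a sum of reciprocal degrees, but only visible covers enter the degrees.

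\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Consider the cost per packet
\[
\lambda(q)=\frac{B\,\Lambda(q)}{K(1-q)}=\min_{0<\gamma\le q}\left\{\frac{B}{K\gamma}+KJ_q(\gamma)\right\}.
\]
By \eqref{eq:Jb}, $\lambda(q)\ge\max\{B/K,2\sqrt{\kappa B}\}$. Choosing $\gamma=\kappa g/K$ gives $\lambda(q)\le B/(\kappa g)+g$. Therefore
\begin{align}
\sqrt\kappa\,B/g\le\lambda(q)\le2B/(\kappa g).\label{eq:lam}
\end{align}
We claim that $H(X)\ge(1-o(1))\sum_b\lambda(q(b))$. By \eqref{eq:lam}, we may assume the hypothesis of Lemma \ref{lem:pay}.

Fix $\eta$ with $2h(\eta)<\kappa$ and $\sqrt\eta\le\kappa/4$, and put $\gamma_b=(1-\eta)m_b/K\le q(b)$. Inequality \eqref{eq:split}, the two lemmas and the convexity of $J_q$ give
\[
H(X)\ge\min\Big\{\frac1{1+\eta},1-\frac{2h(\eta)}\kappa\Big\}\sum_{b}\left[\frac{B}{m_b+\eta g}+KJ_{q(b)}(\gamma_b)\right]-o(nB/g).
\]
If $m_b\ge\sqrt\eta\,g$, then $m_b+\eta g\le\frac{1+\sqrt\eta}{1-\eta}K\gamma_b$, so the bracket is at least $\frac{1-\eta}{1+\sqrt\eta}\lambda(q(b))$. Otherwise its first term is at least $B/(2\sqrt\eta\,g)\ge\lambda(q(b))$. The error term is negligible by \eqref{eq:lam}. Since $\eta$ can be arbitrarily small, the claim follows.

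Finally, the average of $\sum_b\lambda(q(b))$ over the conditioning is $F\sum_k(1-q_{d_k})\lambda(q_{d_k})=(FB/K)\sum_k\Lambda(q_{d_k})$.
\end{proof}

If some requests coincide, both theorems apply after keeping one user per requested file. The other caches then count as private coins of the server. For example, uniform popularity with $N\ge K$ yields at least $(1-1/e)K$ different requests on average, so the average rate is $\Omega(1+K/\sqrt B)$. When coincidences are rare, we obtain the counterpart of \eqref{eq:YTC}.

\begin{corollary}\label{cor:avg}
Suppose that the requests are independent with popularity $(p_i)$ and that $K\sum_ip_i^2\to0$. Under \eqref{eq:kappa} and \eqref{eq:limit},
\[
\E[R^*_{\bm d}]\ge(1-o(1))\sum_{i=1}^Np_i\Lambda(q_i).
\]
\end{corollary}

\begin{proof}
Let $K'$ be the number of different requests. Then $\E[K-K']\le K^2\sum_ip_i^2=o(K)$, so $K'=(1-o(1))K$ with probability $1-o(1)$. Replacing $K$ by $K'$ in \eqref{eq:Lambda} multiplies $\Lambda$ by at least $(K'/K)^2$. All values $\Lambda(q_i)$ are within a constant factor of each other by \eqref{eq:lam}. Hence Theorem \ref{thm:sharp} loses only a factor $1-o(1)$ through the discarded users and the exceptional event.
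\end{proof}

\section{A New Placement Strategy}\label{sec:place}

We now optimize the allocation for $\log^2K\ll B\ll K^2$, where Section \ref{sec:deliv} will show that the bound is tight. Define
\[
\phi(q)=(1-q)\sqrt{\log(1/q)},\qquad w(q)=\sqrt{\ln(1/q)}+\frac{1-q}{2q\sqrt{\ln(1/q)}}.
\]

\begin{lemma}\label{lem:phi}
If $B/K^2\to0$, then $\Lambda(q)=(2+o(1))K\phi(q)/\sqrt B$ uniformly on $[\kappa,1-\kappa]$. Moreover $\phi'=-\sqrt{\log e}\;w$, and $w$ decreases strictly from $\infty$ to $0$ on $(0,1)$.
\end{lemma}

The proof is in Appendix \ref{app:A}.

\begin{theorem}\label{thm:place}
Let all $p_i>0$ and $\kappa N\le M\le(1-\kappa)N$. Subject to \eqref{eq:kappa} and $\sum_iq_i=M$, the sum $\sum_ip_i\phi(q_i)$ is minimized by
\begin{align}
q_i=\min\big\{1-\kappa,\ \max\{\kappa,\ w^{-1}(\nu/p_i)\}\big\},\label{eq:alloc}
\end{align}
where $\nu>0$ is chosen so that $\sum_iq_i=M$.
\end{theorem}

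\begin{proof}
By Lemma \ref{lem:phi}, $\phi$ is convex and \eqref{eq:alloc} minimizes $p_i\phi(q)+\nu\sqrt{\log e}\;q$ on $[\kappa,1-\kappa]$. As $\nu$ grows, $\sum_iq_i$ moves continuously from $(1-\kappa)N$ to $\kappa N$, so a suitable $\nu$ exists. Summing over $i$ proves optimality.
\end{proof}

As $q\to0$ we have $w(q)\sim1/(2q\sqrt{\ln(1/q)})$. Small fractions that are not clipped in \eqref{eq:alloc} are therefore proportional to $p_i$ up to a logarithmic factor. In contrast, minimizing \eqref{eq:YTC} for large $K$ makes them proportional to $\sqrt{p_i}$ \cite{YTC17}.

\section{New Delivery Strategies}\label{sec:deliv}

The schemes in this section work for all requests, distinct or not. Their rates are computed as $F\to\infty$.

\subsection{Original Delivery with a Full Description}\label{sec:full}

Split the users into at most $1+K/\sqrt B$ groups of at most $\lceil\sqrt B\rceil$ users. The server thins each cache at random, keeping a packet of $f_i$ with probability $\kappa/q_i$. The result is an even placement with parameter $\kappa$.

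For each group, the server broadcasts which packets of the group's requested files lie in each of the group's thinned caches. This takes at most $\lceil\sqrt B\rceil^2F\le4FB$ bits. It then runs the original delivery within the group. By \eqref{eq:MN},
\begin{align}
R^*_{\bm d}\le(4+1/\kappa)(1+K/\sqrt B).\label{eq:full}
\end{align}
This matches the order of Theorem \ref{thm:order}.

\subsection{XOR Delivery with Short Headers}

To reach the sharp constant, the server describes only part of each cover set. It points to the first suitable entry in a public random list of user sets. This use of rejection sampling is standard; see, for example, \cite{HJMR10}.

Algorithm \ref{alg} serves a set $\mc G$ of users and has integer parameters $1\le s\le t$. For each $k\in\mc G$ and each packet $b$ of $f_{d_k}$, the public string supplies independent sets $\mc S_{k,b,1},\mc S_{k,b,2},\dots$. Each is uniform among the $s$-subsets of $\mc G$ that contain $k$. The lists $V_{k,\mc S}$ are initially empty.

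\begin{algorithm}[htb]
\caption{XOR Delivery with Short Headers}\label{alg}
\begin{algorithmic}[1]
\For{$k\in\mc G$ and each packet $b$ of $f_{d_k}$}
\State Send two bits that identify which case below applies.
\If{$k\in\mc T_b$}
\State Skip $b$.
\ElsIf{$|\mc T_b\cap\mc G|<t$}
\State Send $b$ uncoded.
\Else
\State Find the least $i$ with $\mc S_{k,b,i}\subseteq\mc T_b\cup\{k\}$, and call this set $\mc S$.
\State Send $i$ in the Elias delta code \cite{Elias75}, and append $b$ to $V_{k,\mc S}$.
\EndIf
\EndFor
\For{$\mc S\subseteq\mc G$ with $|\mc S|=s$}
\State Send $\bigoplus_{k\in\mc S}V_{k,\mc S}$, padding the shorter lists with zeros.
\EndFor
\end{algorithmic}
\end{algorithm}

The headers tell every user which packets each list contains. A user $k\in\mc S$ stores all packets of $V_{j,\mc S}$ for $j\ne k$, so it recovers $V_{k,\mc S}$. Appendix \ref{app:C} proves the following theorem.

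\begin{theorem}\label{thm:ach}
Assume \eqref{eq:kappa} and let $K,B\to\infty$. If the allocation is even, or if $B/K^2\to0$, then all requests $\bm d$ satisfy
\[
R^*_{\bm d}\le\frac{1+o(1)}{K}\sum_{k=1}^K\Lambda(q_{d_k}).
\]
\end{theorem}

\begin{corollary}\label{cor:final}
Assume \eqref{eq:kappa}, let the requests be distinct, and let $K\to\infty$.
\begin{enumerate}
\item If $\log^2K\ll B\ll K^2$, then $R^*_{\bm d}$ is given by \eqref{eq:main}.
\item If the allocation is even and $B\gg\log^2K$, then $R^*_{\bm d}=(1+o(1))\Lambda(q)$.
\item If the allocation is even with $q$ fixed, then $R^*_{\bm d}\to(1-q)/q$ if and only if $B/K^2\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two parts follow from Theorems \ref{thm:sharp} and \ref{thm:ach} and Lemma \ref{lem:phi}. For the third, \eqref{eq:Lambda} gives $0\le\Lambda(q)-(1-q)/q\le K^2/B$, which proves sufficiency. Conversely, suppose that $B\le\beta K^2$ along a subsequence. On its terms with $B\le K$, the rate is $\Omega(\sqrt K)$ by Theorem \ref{thm:order}. On the other terms the second part applies, and
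\[
\Lambda(q)\ge(1-q)\min_{0<\gamma\le q}\{1/\gamma+J_q(\gamma)/\beta\}>(1-q)/q.\qedhere
\]
\end{proof}

For even allocation and $\log^2K\ll B\ll K^2$, the optimal scheme serves about $\sqrt{B/\log(1/q)}$ users with each XOR and spends half of its bits on headers. Its gain over the uncoded rate $K(1-q)$ is $(\frac12+o(1))\sqrt{B/\log(1/q)}$.

In the same range of $B$, Theorem \ref{thm:ach} shows that Corollary \ref{cor:avg} is tight for every allocation. Hence, when $K\sum_ip_i^2\to0$, the rule \eqref{eq:alloc} minimizes the average rate to first order among the allocations that satisfy \eqref{eq:kappa}.

\section{Conclusions}\label{sec:con}

When caches are truly random and each user knows only its own, the packet size limits the coding gain of every delivery code. For distinct requests and caching probabilities bounded away from $0$ and $1$, the best gain has order $\min\{K,\sqrt B\}$. In the cases of Corollary \ref{cor:final}, no linear or nonlinear code improves to first order on XOR delivery with short headers. We have not determined the leading constant when $B=O(\log^2K)$, or for uneven allocations when $B=\Omega(K^2)$.

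\appendices

\section{}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Draw $\mc A^*$ independently of $(X,W)$, and visit the packets of $\mc P$ in order. At packet $b$, let $\tilde\rho_{k,b}$ be the function $\rho_{k,b}$ evaluated at $X$, $W$ and the part of $\tilde{\mc C}_k$ already drawn. Put $b$ in $\mc E$ if $b\in\mc Q$ and $\tilde\rho_{k,b}>1-\eta$ for some $k\in\mc G$. Then, with fresh independent coins, put $b$ in $\tilde{\mc C}_k$ with probability
\[
\begin{cases}
\tilde\rho_{k,b},&b\notin\mc Q\setminus\mc E,\\
0,&b\in\mc Q\setminus\mc E,\ b\in\mc A^*,\\
\tilde\rho_{k,b}/(1-\eta),&b\in\mc Q\setminus\mc E,\ b\notin\mc A^*.
\end{cases}
\]
Whether $b\in\mc E$ is decided by $(X,W)$, the earlier coordinates of $\mc A^*$ and the earlier coins. This gives the first property. Given these variables, $b$ enters $\tilde{\mc C}_k$ with probability $\tilde\rho_{k,b}$. The second property follows by induction on $b$.

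For the third property, use $I(G;X,W)\le\E\,\KL(P_{G|X,W}\|Q)$, which holds for every fixed law $Q$. Let $Q$ be produced by the same procedure with two changes. Each $b\in\mc Q$ enters $\mc E$ independently with probability $e_b$, and $\tilde\rho_{k,b}$ is replaced by $q(b)$, or by $0$ if $b\in\mc P_k$.

Apply the chain rule, revealing for each $b$ its membership in $\mc E$, then in $\mc A^*$, then in the caches. Under the true law, membership in $\mc E$ is determined by $(X,W)$ and the past, so it contributes $h(e_b)$ in expectation. Membership in $\mc A^*$ contributes nothing. Write $\rho=\tilde\rho_{k,b}$ and $q=q(b)$. Membership in $\tilde{\mc C}_k$ contributes $0$, or $\kl(\rho\|q)$, or
\[
\kl\Big(\frac\rho{1-\eta}\Big\|\frac q{1-\eta}\Big)\le\frac{(\rho-q)^2\log e}{q(1-\eta-q)}\le\kappa^{-2}\,\kl(\rho\|q).
\]
The first step bounds relative entropy by $\chi^2$-divergence. The second uses $q(1-\eta-q)\ge\kappa^2/2$ and Pinsker's inequality. By the second property, $\E\,\kl(\tilde\rho_{k,b}\|q(b))=D_{k,b}$ for $b\notin\mc P_k$. Summing completes the proof.
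\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:head}]
The case $b\in\mc P_k$ is trivial. Otherwise write $C=C_{k,b}$, $q=q(b)$ and $\gamma=\gamma_{k,b}$, and let $U$ indicate that $b$ visibly covers $k$. Data processing gives $D_{k,b}\ge I(U;C)$.

Put $V=UC$ and $\gamma'=\Pb(V=1)$. Given $U=1$, the probability of $C=1$ exceeds $1-\eta$. Hence $(1-\eta)\gamma\le\gamma'\le q$ and $H(V\mid U)\le\gamma h(\eta)$. Since $V\le C$,
\[
J_q(\gamma')=I(V;C)\le I(U;C)+H(V\mid U)\le D_{k,b}+\gamma h(\eta).
\]
By \eqref{eq:Jb}, $\gamma\le2\gamma'\le2J_q(\gamma')/\kappa$. Rearranging and using that $J_q$ is increasing gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
By \eqref{eq:Jb} and the inequality of arithmetic and geometric means, $\Lambda(q)\ge2K\phi(q)/\sqrt B$. For the reverse bound take $\gamma=K^{-1}\sqrt{B/\log(1/q)}$. This tends to $0$, so \eqref{eq:J} gives $J_q(\gamma)=(1+o(1))\gamma\log(1/q)$.

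The formula for $\phi'$ follows by differentiation. With $y=\ln(1/q)$ we have $w=\sqrt y+\frac12\sum_{j\ge1}y^{j-1/2}/j!$, which increases strictly from $0$ to $\infty$ with $y$.
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:pay}]
The plan is to hide a sparse random set of packets and to divide the payload among them. Once this set is hidden, the broadcast says little about any further packet. A user can then decode only through the hidden packets that visibly cover it, so these must carry a large share of the payload.

Implied constants may now depend on $\eta$ as well. In the limit \eqref{eq:limit} we have $\log K=o(g)$, and always $g\le B/g$. Put
\[
\omega=(g/\log K)^{1/3},\qquad u=\omega/g.
\]
Then $\omega\to\infty$ and $u\to0$, so we may assume $u\le\eta$ and $\eta g\ge2$. By \eqref{eq:split}, \eqref{eq:gam} and the hypothesis, $D=O(nB/g)$ and $\sum_{k,b}\gamma_{k,b}=O(\min\{nK,nB/g\})=O(ng)$. Thus \eqref{eq:tan} with $t=K$ gives $\Sigma:=\sum_{k,b}h(\gamma_{k,b})=O(ng\log K)$. In particular,
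\begin{align}
\Sigma=o(nB),\qquad u^2\Sigma=O(n/\omega).\label{eq:Sigma}
\end{align}

\emph{Step 1: Labels.} Let $\pi_{k,b}$ be the conditional probability, given $(X,W)$, that $b$ visibly covers $k$. Define
\[
\ell_b=\Big\lceil\sum_k\pi_{k,b}+\eta g/2\Big\rceil,\qquad Y=(X,(\ell_b)_{b\in\mc P}).
\]
Each label is a function of $(X,W)$ with at most $K$ possible values. It satisfies $\ell_b\ge\ell_{\min}:=\lceil\eta g/2\rceil$ and $\E\ell_b\le m_b+\eta g$. Moreover,
\begin{align}
I(W;Y)\le I(W;X)+n\log K=I(W;X)+o(nB/g),\label{eq:Y}
\end{align}
so $I(W;Y)=O(nB/g)$.

\emph{Step 2: Shares of the payload.} Let $\prec$ arrange $\mc P$ by decreasing label, with ties broken by the fixed order. This arrangement is determined by $Y$. Let $\mc A$ be a $u$-random subset of $\mc P$, independent of $(X,W)$. For every $b\in\mc P$ put
\[
\mc O_b=\mc P\setminus\big(\{b\}\cup\{a\in\mc A:a\succ b\}\big),\qquad \xi_b=B+\log P(W_b\mid Y,W_{\mc O_b}).
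\]
Here $P$ is the conditional probability mass function computed from the law of $(Y,W)$ with the set $\mc O_b$ held fixed. It is evaluated at the realized values. Thus $\xi_b\le B$, and $\xi_b$ is a function of $(X,W,\mc A\setminus\{b\})$.

A distribution on $2^B$ points has entropy at most $B$. The expected negative part of $\xi_b$ is at most $\max_{0<x\le1}x\log(1/x)<1$. Therefore
\begin{align}
\E[\xi_b\mid Y,\mc A]\ge0,\qquad \E\xi_b^+\le\E\xi_b+1.\label{eq:xi}
\end{align}
Since $\xi_b$ is independent of the event $b\in\mc A$, the chain rule gives
\begin{align}
u\sum_{b\in\mc P}\E\xi_b=\E\sum_{b\in\mc A}\xi_b=I(W_{\mc A};Y\mid W_{\mc P\setminus\mc A},\mc A)\le I(W;Y).\label{eq:total}
\end{align}

\emph{Step 3: What one user needs.} Fix an integer $\theta\ge\ell_{\min}$ and a user $k$. Put
\[
\mc L_\theta=\{b:\ell_b\le\theta\},\quad \mc H=\mc A\cap\mc L_\theta,\quad \mc M_k=(\mc P_k\cap\mc L_\theta)\setminus\mc A,\quad Z_k=\big(Y,\mc A,W_{\mc P\setminus(\mc H\cup\mc M_k)}\big).
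\]
All three sets are determined by $(Y,\mc A)$. The set $\mc L_\theta$ is a final segment for $\prec$, so the chain rule gives
\begin{align}
H(W\mid Z_k)=H(W_{\mc M_k}\mid Z_k)+\E\sum_{b\in\mc H}(B-\xi_b).\label{eq:chain}
\end{align}
For $b\in\mc M_k$, the set $\mc O_b$ contains $\mc P\setminus(\mc H\cup\{b\})$. As conditioning reduces entropy,
\begin{align}
H(W_{\mc M_k}\mid Z_k)\ge\E\sum_{b\in\mc M_k}(B-\xi_b).\label{eq:M}
\end{align}

Apply Lemma \ref{lem:couple} with $\mc G=\{k\}$ and $\mc Q=\mc P$, and denote the result by $G_k=(\mc A^*,\mc E_k,\tilde{\mc C}_k)$. Realize $\mc A$ as $\mc A^*\cap\mc U$, where $\mc U$ is a $(u/\eta)$-random set independent of everything else. The joint law of $(X,W,\mc A)$ is that of Step 2, whichever $k$ is used. Also
\begin{align}
I(G_k;W\mid Z_k)\le I(G_k,\mc U;X,W)=I(G_k;X,W)\le\Delta_k:=\sum_bh(\gamma_{k,b})+\kappa^{-2}D_k.\label{eq:leak}
\end{align}
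By \eqref{eq:Sigma}, $\sum_k\Delta_k=o(nB)$.

Given $(Z_k,G_k)$, consider the following random guess of the unknown packets.
\begin{itemize}
\item Draw the packets of $\mc H\cap\mc E_k$ uniformly. Every packet of $\tilde{\mc C}_k$ now has a value, because $\tilde{\mc C}_k$ avoids $\mc P_k$ and $\mc A\setminus\mc E_k$.
\item Run the decoder of user $k$ to fill in $\mc M_k$.
\item Draw the packets $b\in\mc H\setminus\mc E_k$ in the order $\prec$, each from $P(\,\cdot\mid Y,W_{\mc O_b})$.
\end{itemize}
On inputs of probability zero, these steps may act arbitrarily. By \eqref{eq:dec}, the guess equals the true $W$ with probability $2^{-B|\mc H|}\prod_{b\in\mc H\setminus\mc E_k}2^{\xi_b}$. Entropy is at most cross-entropy, so
\[
H(W\mid Z_k,G_k)\le\E\Big[B|\mc H|-\sum_{b\in\mc H\setminus\mc E_k}\xi_b\Big].
\]
Combining this with \eqref{eq:chain}, \eqref{eq:M} and \eqref{eq:leak} yields
\[
\E\sum_{b\in\mc M_k}(B-\xi_b)\le\E\sum_{b\in\mc H\cap\mc E_k}\xi_b+\Delta_k.
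\]

Now sum over $k$. The sets $\mc M_k$ partition $\mc L_\theta\setminus\mc A$. By \eqref{eq:xi} and \eqref{eq:total}, the left side sums to at least $B\,\E|\mc L_\theta|-unB-I(W;Y)/u$. Since $I(W;Y)/u=O(nB/\omega)$,
\begin{align}
B\,\E|\mc L_\theta|\le\sum_k\E\sum_{b\in\mc H\cap\mc E_k}\xi_b^++o(nB).\label{eq:need}
\end{align}

\emph{Step 4: Removing the dependence between $\mc E_k$ and $\xi_b$.} Fix $k$ and $b$, and condition on $(X,W)$. The event $b\in\mc E_k$ has probability $\pi=\pi_{k,b}$, which we may assume positive. Let $\E_0$ denote expectation under this conditioning, and let $\E_1$ condition on $b\in\mc E_k$ as well. By the first property in Lemma \ref{lem:couple},
\begin{align}
\E_0\big[\mathbf 1\{b\in\mc A\cap\mc E_k\}\,\xi_b^+\big]=u\pi\,\E_1\xi_b^+.\label{eq:ind}
\end{align}

Let $\mu_0$ and $\mu_1$ be the corresponding laws of $\mc A^*$. Then $\mu_0$ is a product law and $\mu_1\le\mu_0/\pi$, so $\KL(\mu_1\|\mu_0)\le\log(1/\pi)$. Expand this divergence by the chain rule, with one term per packet. By convexity, the divergence between the marginals on a set $\mc U$ is at most the sum of the terms indexed by $\mc U$. The set $\mc A$ is a function of $\mc U$ and of the restriction of $\mc A^*$ to $\mc U$. Averaging over $\mc U$, the two laws of $\mc A$ therefore have divergence at most $(u/\eta)\log(1/\pi)$.

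The variational inequality for relative entropy \cite[Ch.~4]{BLM13} states that $\E_1f$ is at most $\ln\E_0e^f$ plus this divergence measured in nats, for every bounded function $f$ of $\mc A$. Take $f=\eta\xi_b^+/B\in[0,\eta]$, so that $e^f\le1+(1+\eta)f$. This gives
\[
\E_1\xi_b^+\le(1+\eta)\,\E_0\xi_b^++\frac{uB}{\eta^2}\log\frac1\pi.
\]
Insert this bound and \eqref{eq:ind} into \eqref{eq:need}. The set $\mc L_\theta$ is determined by $(X,W)$. Also $\sum_k\pi_{k,b}\le\ell_b$, and $\E[\pi_{k,b}\log(1/\pi_{k,b})]\le h(\gamma_{k,b})$ by concavity. The logarithmic terms thus total at most $u^2B\Sigma/\eta^2$, which is $o(nB)$ by \eqref{eq:Sigma}. Hence
\begin{align}
B\,\E|\mc L_\theta|\le(1+\eta)\,u\,\E\sum_{b\in\mc L_\theta}\ell_b\,\xi_b^++o(nB),\label{eq:layer}
\end{align}
with an error bound that does not depend on $\theta$.

\emph{Step 5: Summing over thresholds.} Multiply \eqref{eq:layer} by $\frac1\theta-\frac1{\theta+1}$ and sum over $\theta\ge\ell_{\min}$. Packet $b$ receives total weight $1/\ell_b$, and the error receives weight $1/\ell_{\min}=O(1/g)$. Therefore
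\[
B\sum_b\E\frac1{\ell_b}\le(1+\eta)\,u\sum_b\E\xi_b^++o(nB/g)\le(1+\eta)\,I(W;X)+o(nB/g),
\]
where the last step uses \eqref{eq:xi}, \eqref{eq:total} and \eqref{eq:Y}. Jensen's inequality gives $\E[1/\ell_b]\ge1/(m_b+\eta g)$, which completes the proof.
\end{proof}

\section{}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Let $\mc G$ have $K_0$ users, let $\kappa\le q\le\min_{k\in\mc G}q_{d_k}$, and let $0<\gamma\le q$. We first show that, as $K_0,B\to\infty$, the set $\mc G$ can be served at rate at most
\begin{align}
(1+o(1))(1-q)\left\{\frac1\gamma+\frac{K_0^2}{B}J_q(\gamma)\right\},\label{eq:class}
\end{align}
uniformly in $q$ and $\gamma$. Fix $\delta\in(0,1/2)$ and run Algorithm \ref{alg} with $s=\lceil(1-\delta)\gamma K_0\rceil$ and $t=\lceil(1-\delta)qK_0\rceil$.

\emph{Coded packets.} By symmetry, the set chosen for a packet of user $k$ is uniform among the $\binom{K_0-1}{s-1}$ possibilities. Different packets of that user are treated independently. So the length of $V_{k,\mc S}$ is binomial with mean at most $(1-q)F/\binom{K_0-1}{s-1}$. For fixed $K_0$, the longest list in an XOR has expected length at most this quantity plus $O(\sqrt F)$. As $F\to\infty$, the XORs therefore have rate at most
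\[
(1-q)\frac{\binom{K_0}{s}}{\binom{K_0-1}{s-1}}=(1-q)\frac{K_0}{s}\le\frac{1-q}{(1-\delta)\gamma}.
\]

\emph{Uncoded packets.} Given $k\notin\mc T_b$, the size of $\mc T_b\cap\mc G$ is binomial with mean at least $q(K_0-1)$. By Hoeffding's inequality, the uncoded packets have total rate at most $K_0e^{-\Omega(\delta^2K_0)}=o(1)$.

\emph{Headers.} Given the cover set, the index $i$ is geometric with success probability at least $\binom{t}{s-1}/\binom{K_0-1}{s-1}$. The integrand in \eqref{eq:J} is increasing, and $s-1\le(1-\delta)\gamma K_0$. By Jensen's inequality,
\[
\E\log i\le\sum_{j=0}^{s-2}\log\frac{K_0-j}{(1-\delta)qK_0-j}\le K_0\,J_{(1-\delta)q}\big((1-\delta)\gamma\big).
\]
Substituting $x=(1-\delta)y$ in \eqref{eq:J} and using \eqref{eq:Jb} gives
\[
J_{(1-\delta)q}\big((1-\delta)\gamma\big)\le J_q(\gamma)+\gamma\log\Big(1+\frac{\delta}{(1-\delta)\kappa}\Big)=(1+O(\delta))J_q(\gamma).
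\]
The Elias delta code uses at most $\log i+2\log(1+\log i)+1\le(1+\delta)\log i+O_\delta(1)$ bits. Each user has at most $(1-q)F$ indexed packets on average. Including the two-bit flags, the headers have rate at most
\[
(1+O(\delta))(1-q)\frac{K_0^2}{B}J_q(\gamma)+O_\delta(K_0/B).
\]
The expression in braces in \eqref{eq:class} is at least $\max\{1,2K_0\sqrt{\kappa/B}\}$, so the terms $o(1)$ and $O_\delta(K_0/B)$ are negligible. Since $\delta$ is arbitrary, \eqref{eq:class} follows.

For even allocation, take $\mc G=\mc K$ and minimize over $\gamma$.

Now let $B/K^2\to0$, and put $m=\lceil(K/\sqrt B)^{1/3}\rceil$, which tends to infinity. Divide $[\kappa,1-\kappa]$ into $m$ equal intervals, and group the users by the interval that contains $q_{d_k}$. To each group with $K_0\ge m\sqrt B$ users, apply \eqref{eq:class} with $q$ the left end of its interval and with the best $\gamma$. By Lemma \ref{lem:phi} with $K_0$ in place of $K$, and the uniform continuity of $\phi$, this group is served at rate at most
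\[
\frac{2+o(1)}{\sqrt B}\sum_{k\in\mc G}\phi(q_{d_k}).
\]
At most $m^2\sqrt B$ users remain. By \eqref{eq:full}, they can be served at rate $O(m^2)=o(K/\sqrt B)$. Summing over the groups and applying Lemma \ref{lem:phi} once more proves the theorem.
\end{proof}

\end{document}
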